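# Priors Neutral to the Right Whose Posterior Mode Does Not Depend on the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal estimate of a cdf $F$ is obtained by maximizing the posterior density of $F(t_1),\dots,F(t_r)$. Ferguson and Phadia showed that for a Dirichlet process prior the result is the same on every grid containing the censoring points. We ask which other priors neutral to the right have this property. We consider priors without drift or fixed jumps whose Lévy density is a power times a smooth positive factor. Densities are taken relative to a measure $\prod w(y_i)\,dy_i$ on the increments of $-\log(1-F)$, where $w$ is any positive $C^1$ function. Some $w$ makes the mode unique and independent of the grid for all bioassay samples if and only if the prior lies in one of four families: powers of Dirichlet survival functions, powers of inverted Dirichlet survival functions, gamma processes, and inverse Gaussian processes. If the smooth factor is analytic, right censored samples already force this conclusion. The modal estimates for right censored data are found in closed form, and a numerical example is given.

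*Key words and phrases.* Modal estimation, process neutral to the right, censored data, bioassay, Dirichlet process, gamma process, inverse Gaussian process.

## 1. Introduction and summary

To define the posterior mode of a random distribution function $F$, one may choose points $t_1<\dots<t_r$ and maximize the joint posterior density of $F(t_1),\dots,F(t_r)$. In general the answer depends on the points chosen. Deleting a point integrates the density over one variable, and this need not have the same effect as maximizing over that variable.

Ramsey [12] used modal estimates in bioassay, with a Dirichlet prior and a special dominating measure. Ferguson and Phadia [6, Section 5] carried the method over to right censored data. They found that the modal value of $F(t)$ is the same on all grids containing $t$ and the censoring points, and that it equals the posterior mean of Susarla and Van Ryzin [13]. They also computed posterior means for two other priors neutral to the right in the sense of Doksum [4], the gamma process and a "simple homogeneous process," but gave no modal estimates for these.

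Our purpose is to determine which priors neutral to the right have a modal estimate in this sense. Within the class of regular priors defined in Section 2, and allowing any smooth product form for the dominating measure, exactly four families have one for bioassay data. For analytic priors, which include the three in [6], the answer is the same for right censored data. The gamma process is on the list and the simple homogeneous process is not. With Ramsey's measure the list reduces to the Dirichlet process and one other prior.

In Section 3 we compute the estimates. The modal estimate under the gamma process turns out to be the posterior mean under the simple homogeneous process. It therefore tends to the product limit estimate [8] as the strength of belief tends to zero, although [6] shows that the posterior mean under the gamma process does not. Sections 4 and 5 prove that the list is complete, and Section 6 contains an example.

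The closest earlier classification is that of Daniels [3] and Blæsild and Jensen [2], who found the normal, gamma and inverse Gaussian laws to be those with an exact renormalized saddlepoint approximation. Their result concerns identically distributed summands, and it anticipates the two homogeneous families on our list. Here the increments need not be stationary and the dominating measure is unknown, so the dependence of the prior on time must itself be found. We do not use their theorem. Lassas and Siltanen [9] studied how posterior modes and means behave in the limit of fine discretization for total variation priors. Pairs of priors for which the mode under one matches the mean under the other have been studied in parametric models by Okudo and Yano [10].

## 2. Modal estimation with priors neutral to the right

**2.1. Regular priors.** We take lifetimes in $(0,\infty)$ and write $S(t)=1-F(t)=e^{-Y_t}$. The process $Y$ is finite and nondecreasing, has independent increments, starts at $0$, and tends to $\infty$.

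**Definition 1.** The prior is *regular* if $Y$ has no drift and no fixed discontinuities, and its Lévy measure is

$$\nu_\sigma(z)\,k(t,z)\,dz\,d\gamma(t),\qquad \nu_\sigma(z)=z^{-1-\sigma}/\Gamma(1-\sigma),\tag{2.1}$$

where

- $0\le\sigma<1$;
- $\gamma$ is continuous and strictly increasing, with $\gamma(0)=0$;
- $k>0$, $k(t,0)=1$, and $k$ and its first three derivatives in $z$ are continuous on $[0,\infty)^2$.

It is *analytic* if, in addition, all derivatives of $k$ in $z$ are continuous on $[0,\infty)^2$ and each $k(t,\cdot)$ is real analytic on $[0,\infty)$.

When their parameter functions are continuous and strictly increasing, the Dirichlet, gamma and simple homogeneous processes are analytic, with $\sigma=0$. For the last of these, $k(t,z)=ze^{-\tau z}/(1-e^{-z})$. Replacing $\tau$ by a continuous positive function of $t$ gives the beta process priors of Hjort [7].

For an interval $A=(s,t]$ we put $Y_A=Y_t-Y_s$ and $\beta=\gamma(t)-\gamma(s)$. By Lemma 1 below, $Y_A$ has a positive continuous density on $(0,\infty)$. We denote it, up to a constant factor fixed in that lemma, by $p_A$.

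**2.2. Stable modes.** A *weight* is a positive $C^1$ function $w$ on $(0,\infty)$. No condition is placed on its behavior at $0$ or $\infty$. Given a grid $0=t_0<t_1<\dots<t_r$, let $y_i$ be the increment of $Y$ over $A_i=(t_{i-1},t_i]$. We take densities with respect to $\prod w(y_i)\,dy_i$. The measure of [12] and [6] is of this form, since

$$\frac{\prod_{i=1}^r dF(t_i)}{S(t_r)\prod_{i=1}^r\big(F(t_i)-F(t_{i-1})\big)}=\prod_{i=1}^r\frac{dy_i}{1-e^{-y_i}}.\tag{2.2}$$

A *sample* is a finite, possibly empty, list of observations of the form $X\in(s,t]$, where $0\le s<t\le\infty$. It is *right censored* if every observation has $t=\infty$. It is a *bioassay sample* if every observation has $s=0$ or $t=\infty$. A grid is *admissible* if it contains all finite positive endpoints in the sample. On such a grid the log posterior density is, up to a constant,

$$\sum_{i=1}^r g_{A_i}(y_i)+\sum_{\text{observations}}\log\big(S(s)-S(t)\big),\qquad g_A=\log(p_A/w).\tag{2.3}$$

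**Definition 2.** The prior is *$w$-stable* for a class of samples if the following hold for every sample in the class. The function (2.3) has a unique maximizer on each admissible grid, and the resulting value of $F(t)$ is the same on all admissible grids containing $t$.

**2.3. The classification.** Each of the four families has Lévy measure $w_0(z)e^{-\rho(t)z}\,dz\,d\gamma(t)$, with $w_0$ and $\rho$ as follows.

| Family | $\sigma$ | $w_0(z)$ | $\rho(t)$ | Restrictions |
|---|---|---|---|---|
| (D) | $0$ | $b/(1-e^{-bz})$ | $b(\gamma(\infty)-\gamma(t))$ | $b>0,\ \gamma(\infty)<\infty$ |
| (ID) | $0$ | $b/(1-e^{-bz})$ | $\tau+b\gamma(t)$ | $b,\tau>0,\ \gamma(\infty)=\infty$ |
| (G) | $0$ | $1/z$ | $\tau$ | $\tau>0,\ \gamma(\infty)=\infty$ |
| (IG) | $1/2$ | $z^{-3/2}/\sqrt\pi$ | $\tau$ | $\tau\ge0,\ \gamma(\infty)=\infty$ |

In (D), $S^b$ is the survival function of a Dirichlet process with parameter $\gamma$. In (ID), $S(t)^b$ may be written as $G(\tau/b)/G(\tau/b+\gamma(t))$ for a standard gamma process $G$, so the increments of $S^{-b}$ have an inverted Dirichlet distribution. In (G) and (IG), $Y$ is a gamma process and an inverse Gaussian process respectively. The latter family includes the stable process of index $1/2$.

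**Theorem 1.** *Let the prior be regular.*

*(a) If it belongs to one of the four families, it is $w$-stable for all samples with $w(y)=w_0(y)e^{cy}$, for any constant $c$ such that $\rho+c>0$ on $[0,\infty)$.*

*(b) If it is $w$-stable for bioassay samples, it belongs to one of the four families, and $w(y)=Cw_0(y)e^{cy}$ for some constants $C$ and $c$.*

*(c) If it is analytic and $w$-stable for right censored samples, it belongs to one of the four families, and $w(y)=Cw_0(y)e^{cy}$ for all small $y$.*

**Corollary.** *An analytic prior is stable for right censored samples under the measure (2.2) if and only if it is of type (D) or (ID) with $b=1$. The simple homogeneous process is not stable for right censored samples under any weight.*

The first statement follows by comparing the expansions of $\log(yw(y))$ and $\log(yw_0(y))$ at $0$. The second follows by inspection of the table.

## 3. The four families

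*Proof of Theorem 1(a).* Let $\rho_*$ be the infimum of $\rho$ on $A$. In families (D) and (ID), $e^{-bY_A}$ has the beta distribution with parameters $\rho_*/b$ and $\beta$, by the Lévy formula for the logarithm of a beta variable [6, (4.1)–(4.2)]. Thus, up to additive constants,

$$g_A(y)=\begin{cases}\beta\log(1-e^{-by})-(\rho_*+c)y&\text{in (D) and (ID)},\\ \beta\log y-(\tau+c)y&\text{in (G)},\\ -\beta^2/y-(\tau+c)y&\text{in (IG)}.\end{cases}\tag{3.1}$$

In each case $g_A$ is strictly concave, and $g_A'$ maps $(0,\infty)$ onto $(-\rho_*-c,\infty)$. For $h$ in this range,

$$g_A'(y)=h\quad\Longleftrightarrow\quad y=\int_A(h+c+\rho)^{\sigma-1}\,d\gamma.\tag{3.2}$$

Split $A$ into adjacent intervals $A_1,A_2$. Given $y$, put $h=g_A'(y)$. Then (3.2) writes $y$ as $z_1+z_2$ with $g_{A_1}'(z_1)=g_{A_2}'(z_2)=h$. By concavity this split maximizes $g_{A_1}(z_1)+g_{A_2}(z_2)$, and the maximum has derivative $h$ in $y$. Hence

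$$g_A(y)=C(A_1,A_2)+\sup_{0<z<y}\big[g_{A_1}(z)+g_{A_2}(y-z)\big].\tag{3.3}$$

So far the sign of $\rho+c$ has played no role. If $\rho+c>0$, then $g_A\to-\infty$ at $0$ and at $\infty$. Each term $\log(S(s)-S(t))=-Y_s+\log(1-e^{-(Y_t-Y_s)})$ is nonpositive and concave in the increments. So (2.3) has a unique maximizer.

Inserting a point into a cell of an admissible grid replaces one increment by two, which enter the likelihood only through their sum. By (3.3) the old modal values are unchanged. A point added beyond the grid introduces a variable that does not enter the likelihood at all. Since any two admissible grids have a common refinement, the prior is stable. ∎

Real observations may be included by entering $X=x$ as $X\in(x-\varepsilon,x]$ and letting $\varepsilon\to0$. Suppose that at the points $x_1<x_2<\cdots$ there are $\delta_i$ real observations and $\lambda_i$ observations $X>x_i$. Let $h(t)=\sum_{x_i>t}(\delta_i+\lambda_i)$ and $h_i=h(x_i)$.

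**Theorem 2.** *Under the assumptions of Theorem 1(a), the modal estimate of $S$ is*

$$\hat S(t)=\exp\Big\{-\int_0^t\big(\rho(u)+c+h(u)\big)^{\sigma-1}d\gamma(u)\Big\}\prod_{x_i\le t}\frac{\rho(x_i)+c+h_i+\lambda_i}{\rho(x_i)+c+h_i+\lambda_i+\delta_i}.\tag{3.4}$$

*Proof.* For small $\varepsilon$, (2.3) separates into one term for each cell. A cell with no deaths and $h$ survivors has modal increment (3.2). If $\delta_i>0$, the modal increment on $A=(x_i-\varepsilon,x_i]$ solves

$$g_A'(y)+\delta_i/(e^y-1)=h_i+\lambda_i.$$

The left side is decreasing in $y$, and $g_A'(y)\to-\rho(x_i)-c$ as $\varepsilon\to0$. So $e^{-y}$ tends to the $i$th factor in (3.4). ∎

**Remark 1.** For the gamma process with $w(y)=1/y$, summation by parts turns (3.4) into formula (3.26) of [6]. This is the posterior mean under the simple homogeneous process with the same $\gamma$ and $\tau$. Now let $\tau\to0$ with the prior mean held fixed, so that $\gamma\to0$. Below the largest observation, (3.4) tends to the product limit estimate. The unequal limiting weights in Table 1 of [6] thus disappear when the mean is replaced by the mode.

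**Remark 2.** Take (D) or (ID) with $b=1$ and the measure (2.2). If each observation is right censored or lies in a single cell, the variables $e^{-y_i}$ are independent and beta distributed a posteriori. The mode of a beta distribution relative to $dx/(x(1-x))$ is its mean, so the modal estimate is the posterior mean. By the Corollary, for analytic priors and the measure (2.2), stability therefore forces the agreement of mode and mean that was observed in [6].

**Remark 3.** In [6] real observations are entered through cell counts, and the grid need not contain them. This stronger property fails for (ID) with $b=1$. One real observation at $x<t$ gives $\hat S(t)=\tau/(\rho(t)+1)$ on the grid $\{t\}$, but gives $\tau\rho(x)/[(\rho(x)+1)\rho(t)]$ on the grid $\{x,t\}$. The stability proved in [6] therefore characterizes the Dirichlet process among analytic priors.

## 4. Consequences of stability under right censoring

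In this section the prior is regular and $w$-stable for right censored samples. We use $\gamma$ as the time scale, so that $\beta$ is the length of $A$. We fix $L<\gamma(\infty)$ and consider intervals $A\subset(0,L]$.

**4.1. The densities of the increments.** Write

$$\log k(u,z)=-\kappa(u)z+a(u)z^2+O(z^3).$$

Let $k_A(z)$, $\kappa_A$ and $a_A$ be the averages over $u\in A$ of $k(u,z)$, $\kappa(u)$ and $a(u)$. Let $v_A$ be the average of $(\kappa-\kappa_A)^2$. Uniformly in $A$, for bounded $z$,

$$(\log k_A)'(z)=-\kappa_A+2(a_A+v_A/2)z+O(z^2).\tag{4.1}$$

If $\sigma=0$, put $q_\beta(y)=y^{\beta-1}/\Gamma(\beta)$. If $\sigma>0$, let $q_\beta$ be the stable density with Laplace transform $\exp(-\beta\theta^\sigma/\sigma)$. For $\sigma=1/2$ this is $\beta\pi^{-1/2}y^{-3/2}e^{-\beta^2/y}$.

Let $Z_1,Z_2,\dots$ be the points of a Poisson process with intensity $\beta\nu_\sigma(z)e^{-z}$. Their sum has density proportional to $q_\beta(y)e^{-y}$. We write $E_y$ for expectation given $\sum Z_j=y$.

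**Lemma 1.** *The variable $Y_A$ has a positive continuous density proportional to*

$$p_A(y)=q_\beta(y)\,E_y\prod_j k_A(Z_j).\tag{4.2}$$

*With this normalization, $p_A=p_{A_1}*p_{A_2}$ whenever $A$ is split into adjacent intervals $A_1,A_2$. Uniformly in $A$, for bounded $y$,*

$$\log p_A(y)=\log q_\beta(y)-\kappa_Ay+O(y^2).\tag{4.3}$$

*Proof.* Fix $y_1>0$. The jumps of $Y$ in $A$ form a Poisson process with intensity $\beta\nu_\sigma k_A$, and $\int_0^{y_1}|k_A(z)-e^{-z}|\,\nu_\sigma(z)\,dz<\infty$. On the event that no point exceeds $y_1$, its law therefore has density proportional to $\prod k_A(Z_j)e^{Z_j}$ relative to that of the $Z_j$. This gives (4.2) for almost every $y\le y_1$.

For $\sigma>0$ the characteristic function of $Y_A$ is integrable, so there is a continuous version. For $\sigma=0$ continuity follows from (4.2), because the conditional law of the ratios $Z_j/y$ does not depend on $y$.

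Formula (4.3) follows from (4.1), since $\sum Z_j=y$ and $\sum Z_j^2\le y^2$. Finally, $p_A$ and $p_{A_1}*p_{A_2}$ are proportional. Their ratio tends to $1$ at the origin, by (4.3) and $q_{\beta_1}*q_{\beta_2}=q_{\beta_1+\beta_2}$. ∎

**4.2. The form of the mode.** Call $h\ge0$ *good* if each function $g_A(y)-hy$ has a unique maximizer $m_A(h)$, and $m_A(h)$ is additive over adjacent intervals. Stability for the sample of $h$ observations $X>L$ shows that every integer $h\ge0$ is good.

**Lemma 2.** *Either $\sigma=0$ or $\sigma=1/2$. There are constants $c$ and $h_1$ such that, for all $A$ and all good $h\ge h_1$,*

$$m_A(h)=\int_A\big(h+c+\kappa(u)\big)^{\sigma-1}du.\tag{4.4}$$

*Proof.* We first eliminate the unknown weight. Let $h,h'$ be good, and put $x=m_A(h)$ and $x'=m_B(h')$. Add the inequalities stating that $x$ is at least as good as $x'$ in the first maximization, and $x'$ at least as good as $x$ in the second. The result is

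$$\Phi(x)-\Phi(x')\ge(h-h')(x-x'),\qquad \Phi=\log(p_A/p_B).\tag{4.5}$$

Since $g_{(0,L]}$ is finite and bounded above, $m_{(0,L]}(h)\to0$ as $h\to\infty$. Choose an integer $h_0$ such that $m_A(h)\le1$ for all $A$ and all good $h\ge h_0$.

By (4.3) there is $K>0$ such that $|\Phi(y)|\le Ky$ on $(0,1]$ whenever $A$ and $B$ have equal length. For such intervals,

$$m_B(h')\le2m_A(h)\qquad\text{if } h\ge h_0\text{ and }h'\ge h+4K.\tag{4.6}$$

Indeed, $x'>2x$ would make the right side of (4.5) at least $4K(x'-x)$, which exceeds $K(x+x')$.

Put $h_1=h_0+4K$ and fix a good $h\ge h_1$. Divide $(0,L]$ into $n$ equal parts and average (4.6) over them. For every $B$ of length $L/n$ and every integer $h''\ge h+4K$, we get

$$\frac{m_{(0,L]}(h'')}{2n}\le m_B(h)\le\frac{2m_{(0,L]}(h_0)}{n}.$$

Any interval contains a subinterval of some length $L/n$ and is covered by two such subintervals. Hence $m_A(h)=\int_A\mu(u,h)\,du$, where $\mu(\cdot,h)$ is bounded away from $0$ and $\infty$.

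Now take good $h,h'\ge h_1$. Let $u,u'\in(0,L)$ be Lebesgue points of $\mu(\cdot,h)$ and $\mu(\cdot,h')$, with values $\mu$ and $\mu'$. For $\lambda>0$, apply (4.5) to $A=(u,u+\lambda\varepsilon]$ and $B=(u',u'+\varepsilon]$. As $\varepsilon\to0$ we have $x/\varepsilon\to\lambda\mu$ and $x'/\varepsilon\to\mu'$.

Suppose that $\sigma\notin\{0,1/2\}$. The series for the stable density [5, Section XVII.6] gives, as $\beta y^{-\sigma}\to0$,

$$q_\beta(y)=\beta\nu_\sigma(y)\big[1+\omega\beta y^{-\sigma}+O(\beta^2y^{-2\sigma})\big],\qquad \omega=-\frac{\Gamma(2\sigma+1)\cos\pi\sigma}{\sigma\,\Gamma(\sigma+1)}\ne0.$$

Insert this and (4.3) into (4.5), and divide by $\varepsilon^{1-\sigma}$. In the limit,

$$\omega(\lambda-1)\big[(\lambda\mu)^{-\sigma}-(\mu')^{-\sigma}\big]\ge0\qquad\text{for all }\lambda>0.$$

The two factors involving $\lambda$ must change sign at the same point, so $\mu=\mu'$. Then $m_A(h)$ does not depend on $h\ge h_1$. This is impossible, because it is positive and tends to $0$.

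So $\sigma\in\{0,1/2\}$. Up to a constant, $\log(q_{\lambda\varepsilon}/q_\varepsilon)(\varepsilon y)$ equals $\varepsilon\psi_\lambda(y)$, where $\psi_\lambda(y)=(\lambda-1)\log y$ if $\sigma=0$, and $\psi_\lambda(y)=-(\lambda^2-1)/y$ if $\sigma=1/2$. Dividing (4.5) by $\varepsilon$ and passing to the limit gives

$$\psi_\lambda(\lambda\mu)-\psi_\lambda(\mu')\ge\big(h+\kappa(u)-h'-\kappa(u')\big)(\lambda\mu-\mu').$$

Divide by $\lambda\mu-\mu'$ and let $\lambda\to\mu'/\mu$ from each side. We obtain

$$\mu^{-1/(1-\sigma)}-(\mu')^{-1/(1-\sigma)}=h+\kappa(u)-h'-\kappa(u').$$

Thus $\mu(u,h)^{-1/(1-\sigma)}-h-\kappa(u)$ equals almost everywhere a constant $c$ that does not depend on $h$. This is (4.4). ∎

**4.3. A finer expansion.** From now on $\sigma\in\{0,1/2\}$. Put $V_n(y)=E_y\sum Z_j^n$.

List the $Z_j$ in size-biased order, and let $T_j=y-Z_1-\dots-Z_j$. By Perman, Pitman and Yor [11], the $T_j$ form a Markov chain whose decrement from the state $x$ has density $\beta z\nu_\sigma(z)q_\beta(x-z)/(xq_\beta(x))$. For $\sigma=0$, the ratios $T_j/T_{j-1}$ are therefore independent beta$(\beta,1)$ variables. For $\sigma=1/2$, a change of variable gives the representation of Aldous and Pitman [1],

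$$1/T_j=1/y+(\xi_1+\dots+\xi_j)/\beta^2,$$

where the $\xi_i$ are independent standard gamma variables with shape $1/2$.

These formulas realize the $Z_j$ as smooth functions of $y$ on one probability space. Their derivatives are $Z_j/y$ and $Z_j(T_{j-1}+T_j)/y^2$ respectively, so

$$0\le Z_j'\le2Z_j/y.\tag{4.7}$$

In particular (4.2) may be differentiated under the expectation, and $g_A$ is $C^1$. Since $V_n=yE_yZ_1^{n-1}$, we also have

$$V_n(y)=\frac{(n-1)!\,y^n}{(\beta+1)\cdots(\beta+n-1)}\quad(\sigma=0),\qquad V_n(y)=y\,E\Big(\frac{y^2\xi_1}{\beta^2+y\xi_1}\Big)^{n-1}\quad(\sigma=\tfrac12).\tag{4.8}$$

**Lemma 3.** *Let $k_A^0$ be a positive $C^2$ function with $k_A^0(0)=1$, and define $p_A^0$ from it by (4.2). Suppose that $(\log(k_A/k_A^0))'(z)=n\,d\,z^{n-1}+O(z^n)$, where $n\ge2$. Then, for $y\le1$,*

$$\big(\log(p_A/p_A^0)\big)'(y)=d\,V_n'(y)+O\big(V_{n+1}(y)/y\big).$$

*The error is uniform in $A$ if the bounds in the hypotheses are.*

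*Proof.* Multiplying $k_A$ and $k_A^0$ by the same exponential does not change $p_A/p_A^0$. We may therefore assume that $(\log k_A^0)'(0)=0$. Put

$$W_i=\sum Z_j^i,\qquad U=\sum\log k_A^0(Z_j),\qquad Q=\sum\log(k_A/k_A^0)(Z_j).$$

By (4.7), $U$ and $yU'$ are $O(W_2)$, while $Q$ and $yQ'$ are $O(W_n)$. Also $Q'=dW_n'+O(W_{n+1}/y)$. The derivative in question is

$$\frac{E\,e^{U+Q}(U'+Q')}{E\,e^{U+Q}}-\frac{E\,e^UU'}{E\,e^U}=EQ'+O\Big(\frac{E(W_2W_n)+V_2V_n}{y}\Big).$$

Chebyshev's association inequality for a size-biased point gives $W_2W_n\le yW_{n+1}$ and $V_2V_n\le yV_{n+1}$. The lemma follows. ∎

**4.4. The dependence on time.** We shall use the following *matching principle*. Let $R$ be a function that does not depend on $A$. Suppose that at $y=m_A(h)$, for large integers $h$,

$$R(y)=y^j\big(\theta_A+O(y)\big),$$

uniformly for $\beta$ bounded away from $0$, where $\theta_A$ is continuous in the endpoints of $A$. Then $R(y)/y^j\to\theta_A$ as $y\to0$, and so $\theta_A$ does not depend on $A$.

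To see this, fix $A$. For small $y$, take the largest integer $h$ with $m_A(h)\ge y$, and lower the right endpoint of $A$ until equality holds. By (4.4), $m_A(h+1)/m_A(h)\to1$, so the modified interval tends to $A$ as $y\to0$.

**Lemma 4.** *The function $\kappa$ is affine on $[0,L]$, and it is constant if $\sigma=1/2$. Moreover,*

$$R(y):=(\log w)'(y)+(1+\sigma)/y-c=O(y)\qquad\text{as }y\to0.$$

*Proof.* At $y=m_A(h)$ we have $(\log w)'(y)=(\log p_A)'(y)-h$. Expanding (4.4) about $\kappa_A$ and inverting gives

$$h+c+\kappa_A=\begin{cases}\beta/y+v_Ay/\beta+O(y^2),&\sigma=0,\\ \beta^2/y^2+3v_Ay^2/(4\beta^2)+O(y^4),&\sigma=1/2.\end{cases}$$

Apply Lemma 3 with $k_A^0(z)=e^{-\kappa_Az}$, $n=2$ and $d=a_A+v_A/2$, and use (4.8). At $y=m_A(h)$ we find

$$R(y)=2\Big[\frac{a_A+v_A/2}{\beta+1}-\frac{v_A}{2\beta}\Big]y+O(y^2)\qquad(\sigma=0),\tag{4.9}$$

$$R(y)=\frac{3a_A}{2\beta^2}\,y^2-\frac{3(a_A+v_A/2)}{\beta^4}\,y^3+O(y^4)\qquad(\sigma=\tfrac12).\tag{4.10}$$

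The matching principle gives $R(y)=O(y)$.

For $A=(s,t]$, put $\Delta(s,t)=\kappa(t)-\kappa_A$. Direct differentiation shows that

$$\frac{\partial}{\partial t}(\beta v_A)=\Delta(s,t)^2,\qquad \kappa(t)-\kappa(s)=\Delta(s,t)+\int_s^t\frac{\Delta(s,u)}{u-s}\,du.\tag{4.11}$$

Let $\sigma=1/2$. By matching in (4.10), $a_A/\beta^2$ is constant. Shrinking $A$ gives $a\equiv0$. Matching again, $v_A/\beta^4$ is constant. By (4.11), first $\Delta(s,t)$ and then $\kappa(t)-\kappa(s)$ are $O((t-s)^2)$. Thus $\kappa$ is constant.

Let $\sigma=0$. The bracket in (4.9) equals a constant $a_0$. This means that

$$\beta v_A=2\beta\int_A(a-a_0)\,du-2a_0\beta^3.$$

Differentiating in $t$,

$$\Delta(s,t)^2=2\int_s^t(a-a_0)\,du+2\beta\big(a(t)-a_0\big)-6a_0\beta^2.\tag{4.12}$$

Dividing by $\beta$ and shrinking $A$ shows that $a\ge a_0$.

Suppose that $a>a_0$ somewhere. Then on some small interval $J$ we have $\Delta(s,t)^2\ge\eta(t-s)$, with $\eta>0$. By continuity, $\Delta$ has one sign for all $s<t$ in $J$. By (4.11), $\kappa$ is monotone on $J$, and hence differentiable at some interior point $t$. At that point $\Delta(s,t)=O(t-s)$, a contradiction.

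So $a\equiv a_0$. Now (4.12) gives $a_0\le0$ and $\Delta(s,t)=\pm\sqrt{-6a_0}\,(t-s)$, with a fixed sign. By (4.11), $\kappa$ is affine. ∎

## 5. Identification of the prior

We keep the notation of Section 4, whose results apply under the hypotheses of either (b) or (c).

Let $b\ge0$ be the absolute value of the slope of $\kappa$, and put $\rho=\kappa+b/2$. Let $w_0(z)=b/(1-e^{-bz})$ if $b>0$, and let $w_0=\nu_\sigma$ if $b=0$. Define

$$k^0(u,z)=w_0(z)e^{-\rho(u)z}/\nu_\sigma(z),\qquad w^0(y)=w_0(y)e^{(c-b/2)y}.$$

Let $p_A^0$ be given by (4.2) with $k^0$ in place of $k$, and put $g_A^0=\log(p_A^0/w^0)$. We do not yet know that $\rho$ is positive. However, adding a constant to $\rho$ only multiplies $p_A^0$ by an exponential. So the convolution identity of Lemma 1 and formulas (3.1)–(3.3), with $c-b/2$ in place of $c$, hold for these functions.

By (3.2) and (4.4),

$$g_A'(y)=(g_A^0)'(y)\quad\text{at }y=m_A(h),\text{ for all good }h\ge h_1.\tag{5.1}$$

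By Lemma 4, after multiplying $w$ by a constant,

$$\ell(y):=\log\big(w(y)/w^0(y)\big)=O(y^2).\tag{5.2}$$

We shall show that $k=k^0$ on $[0,L]\times[0,\infty)$.

**5.1. Analytic priors.** The Taylor coefficients of $k(u,\cdot)$ and $k^0(u,\cdot)$ at $0$ agree in orders $0$ and $1$. Suppose that $n\ge2$ is the first order at which they differ for some $u$. Let $d(u)$ be the difference, and let $d_A$ be its average over $A$. By (5.1) and Lemma 3, at $y=m_A(h)$,

$$\ell'(y)=d_AV_n'(y)+O\big(V_{n+1}(y)/y\big).$$

By (4.8) and the matching principle, there is a constant $C$ such that

$$d_A=C(\beta+1)\cdots(\beta+n-1)\quad(\sigma=0),\qquad d_A=C\beta^{2n-2}\quad(\sigma=\tfrac12).$$

Shrinking $A$ shows that $d(u)$ is constant. Then $d_A$ does not depend on $\beta$, which forces $C=0$ and $d\equiv0$, a contradiction.

Thus all the coefficients agree, and $k=k^0$ by analyticity. Now (5.1) and (5.2) give $\ell(y)=0$ for all small $y$.

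**5.2. Bioassay samples.** Here the prior is only assumed regular, but it is stable for bioassay samples.

**Lemma 5.** *The functions $g_A$ satisfy (3.3).*

*Proof.* Split $A=(s,t]$ into $A_1,A_2$, and let $\bar g(y)$ be the supremum in (3.3). It is finite, since each $g_{A_i}$ is bounded above.

Take rationals $0<\pi_1<\pi_2<1$. Consider samples with $N$ subjects at each of the doses $s$ and $t$, of whom the proportions $\pi_1$ and $\pi_2$ respond. (If $s=0$, omit the first dose.) The prior density relative to the weight is positive and bounded. Hence the modal values of $F(s)$ and $F(t)$ tend to $\pi_1$ and $\pi_2$ as $N\to\infty$. The modal values of $Y_A$ for these samples therefore form a dense subset $D$ of $(0,\infty)$.

Let $y\in D$, and insert the dividing point of $A$ into the grid. By stability, the new mode splits $y$ into $z_1+z_2$, and this split attains $\bar g(y)$. The first order conditions on the two grids give

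$$g_{A_1}'(z_1)=g_{A_2}'(z_2)=g_A'(y).$$

A split of $y$ can be turned into a split of a nearby $y'$ by changing only its larger part, which is at least $y/2$. This shows that $\bar g$ is locally Lipschitz. Applied to the optimal split, it also shows that

$$(\bar g-g_A)(y')-(\bar g-g_A)(y)\ge-o(|y'-y|),$$

uniformly for $y\in D$ in compact sets. By continuity the same bound holds for all $y$. Interchanging $y$ and $y'$, we see that $\bar g-g_A$ has derivative zero. ∎

*More values of $h$ are good.* The maximizers of $g_A(y)-hy$ move to the left as $h$ increases. For nonintegral $h>0$, the maximum is attained between the maximizers for the two neighboring integers. For $A=(0,L]$, monotonicity shows that the maximizer is unique for all but countably many $h$. By Lemma 5, maximizers for adjacent intervals add to a maximizer for their union. So uniqueness for $(0,L]$ implies uniqueness and additivity for all subintervals. All but countably many $h$ are therefore good.

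By (5.1) and continuity, $g_A-g_A^0$ is constant on $(0,m_A(h_2)]$, where $h_2\ge h_1$ is a fixed integer. The constant is $0$, by (4.3) and (5.2). Looking at small $y$, we see that the constants in (3.3) are the same for $g$ and for $g^0$.

Call $A$ *long* if $\beta\ge L/2$. We have shown that for some $y_1>0$,

$$g_A=g_A^0\ \text{ on }(0,y_1]\ \text{ for all long }A.\tag{5.3}$$

*Statement (5.3) determines $w$ and $k$ up to $y_1$.* It says that $p_A=e^\ell p_A^0$ on $(0,y_1]$ for long $A$. Apply the convolution identity to $A=(0,L]$ and its two halves. For $y\le y_1$,

$$e^{\ell(y)}=\int_0^ye^{\ell(z)+\ell(y-z)}\,\frac{p_{A_1}^0(z)\,p_{A_2}^0(y-z)}{p_A^0(y)}\,dz,\tag{5.4}$$

and the fraction is a probability density in $z$.

By (5.2), $\ell(y)/y$ extends continuously to $[0,y_1]$, with value $0$ at the origin. Suppose that its maximum $M$ is positive, and let $y$ be the first point where it is attained. Then $\ell(z)+\ell(y-z)<My=\ell(y)$ for $0<z<y$, contradicting (5.4). A negative minimum is excluded in the same way. So $\ell=0$, and $p_A=p_A^0$ on $(0,y_1]$ for long $A$.

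Differentiating the Lévy formula for the Laplace transform gives

$$yp_A(y)=\beta\int_0^yz\,\nu_\sigma(z)\,k_A(z)\,p_A(y-z)\,dz,$$

and likewise for $p_A^0$. Hence the convolution of $z\nu_\sigma(k_A-k_A^0)$ with $p_A$ vanishes on $(0,y_1]$. Titchmarsh's theorem [14] states that if the convolution of two integrable functions vanishes on $(0,y_1)$, then they vanish almost everywhere on initial intervals whose lengths sum to at least $y_1$. Since $p_A>0$, we obtain $k_A=k_A^0$ on $(0,y_1]$ for long $A$.

Now differentiate $\beta k_A$ in the free endpoint of $A=(0,t]$ and of $A=(s,L]$. This gives $k=k^0$ on $[0,L]\times(0,y_1]$. In particular, $g_A=g_A^0$ on $(0,y_1]$ for every $A$, long or not.

*Statement (5.3) extends beyond $y_1$.* Let $A$ be long, with halves $A_1,A_2$. By (4.3) and (5.2), the functions $g_{A_i}$ and $g_{A_i}^0$ are bounded on $[y_1/2,2y_1]$ and tend to $-\infty$ at $0$, uniformly in $A$.

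Let $y_1<y\le y_1+\eta$, where $\eta\le y_1$. If one part of a split of $y$ exceeds $y_1$, the other is less than $\eta$. For $\eta$ small enough, independently of $A$, such a split is worse than the even split, both for $g$ and for $g^0$. The suprema in (3.3) then involve only arguments in $(0,y_1]$, where $g$ and $g^0$ agree. So (5.3) holds with $y_1+\eta$ in place of $y_1$.

By continuity, (5.3) is also preserved under increasing limits of $y_1$. It therefore holds for every $y_1$. Hence $w=w^0$, and $k=k^0$ on $[0,L]\times[0,\infty)$.

**5.3. Completion of the proof of Theorem 1.** In both cases the Lévy density on $[0,L]$ is $w_0(z)e^{-\rho(u)z}$, and $w$ has the stated form. Since $b$ and $\rho$ are determined by $k$, they are consistent for different values of $L$. Thus on the whole time axis, $\rho$ is constant if $b=0$, and is affine in $\gamma$ with slope $\pm b$ if $b>0$.

Because $Y_t$ is finite, the Lévy measure of $(0,t]\times(1,\infty)$ is finite. This requires $\rho>0$ at all finite times, including $0$, when $\sigma=0$. It requires $\rho\ge0$ when $\sigma=1/2$.

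Finally, $Y_t\to\infty$. If $\rho$ is constant or increasing, this requires $\gamma(\infty)=\infty$, and we obtain (G), (IG) or (ID). If $\rho$ is decreasing, then $\gamma(\infty)<\infty$, and $Y_t\to\infty$ requires $\rho(\infty)=0$. This is (D). ∎

**Remark 4.** Theorem 1 does not cover priors with fixed jumps or with Lévy measures not of the form (2.1). We also do not know whether analyticity can be dropped from part (c).

## 6. A numerical example

We use the data of Kaplan and Meier [8], as in [6]. There are real observations at 0.8, 3.1, 5.4 and 9.2 months, and censored observations at 1.0, 2.7, 7.0 and 12.1 months.

In each family we take $c=0$, $\rho(0)=1$ and prior mode $e^{-0.1t}$. For (D) and (ID), with $b=1$, this gives $\rho(t)=e^{-0.1t}$ and $\rho(t)=e^{0.1t}$ respectively. For (G) and (IG) it gives $\tau=1$ and $\gamma(t)=0.1t$.

**Table 1.** *Values of the modal estimate (3.4)*

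| $t$ | 0.8 | 3.1 | 5.4 | 9.2 | 12.1 |
|---|---|---|---|---|---|
| (D) | .8803 | .7066 | .5348 | .2924 | .2714 |
| (ID) | .8817 | .7144 | .5530 | .3603 | .2905 |
| (G) | .8810 | .7100 | .5425 | .3229 | .2793 |
| (IG) | .8655 | .6607 | .4769 | .2585 | .2106 |
| Product limit | .8750 | .7000 | .5250 | .2625 | .2625 |

Rows (D) and (G) reproduce the posterior means for the Dirichlet and simple homogeneous priors in Table 3 of [6], as Remarks 2 and 1 require. The inverse Gaussian estimate is the lowest of the four. With $h$ subjects at risk, its hazard between observations is the prior modal hazard multiplied by $(1+h)^{-1/2}$, against $(1+h)^{-1}$ for the gamma process. It therefore keeps more mass between the observations.
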